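\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Res}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\normF}[1]{\norm{#1}_F}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for Tensor Randomized Kaczmarz Methods for Linear Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
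\maketitle

\begin{abstract}
The tensor randomized Kaczmarz method TRK-L of Zhang, Haddock and Needell solves systems of linear equations and inequalities under the t-product. It converges linearly in expectation, at a rate governed by a Hoffman constant. We give a short, self-contained proof of this theorem, with the same step sizes and the same rate. The main difficulty is to show that the Hoffman constant is finite. We show that if it were infinite, some infeasible point would have a feasible point at about half its distance from the feasible region. The argument needs one convergent subsequence of unit vectors, and uses no active sets, cones, multipliers or duality. The same proof covers the block matrix method B-MRK and the method TRK-LB for bound constraints.
\end{abstract}

\section{Introduction}

Color images, videos and other data with three modes are conveniently stored as third-order tensors. The t-product of Kilmer and Martin \cite{KM} allows such tensors to be multiplied much like matrices, and it expresses operations such as blurring in the form $\A\ast\X=\B$ \cite{KBHH}. Bounds on the noise or on the unknown add inequalities to this model, which leads to the feasibility problem
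\begin{equation}\label{eq:system}
\begin{cases}
\A_{i::}\ast\X\le\B_{i::} & (i\in I_\le),\\
\A_{i::}\ast\X=\B_{i::} & (i\in I_=).
\end{cases}
\end{equation}
Here $\A\in\R^{m\times l\times n}$ and $\B\in\R^{m\times p\times n}$ are given, $\X\in\R^{l\times p\times n}$ is unknown, and $\{1,\dots,m\}$ is the disjoint union of $I_\le$ and $I_=$. The subscript $i{::}$ selects the $i$-th row slice, and inequalities are read entrywise.

\subsection{Randomized Kaczmarz for linear constraints}

A randomized Kaczmarz method corrects its iterate using one randomly chosen constraint at a time. Strohmer and Vershynin \cite{SV} proved linear convergence in expectation for consistent linear equations, and Leventhal and Lewis \cite{LL} did so for mixed equations and inequalities. Block versions that allow inequalities were studied by Briskman and Needell \cite{BN} and, without pseudoinverses, by Zhu, Lei and Xie \cite{ZLX}. Ma and Molitor \cite{MM} treated equations under the t-product.

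Zhang, Haddock and Needell \cite{ZHN} introduced the method TRK-L for \eqref{eq:system}. Their main result, \cite[Theorem~4.5]{ZHN}, states that each iteration reduces the expected squared distance to the feasible region by a fixed factor. They gave companion results for a block matrix method, B-MRK, and for a method with bound constraints, TRK-LB.

\subsection{Error bounds for linear constraints}

The analyses in \cite{LL,ZLX,ZHN} have two parts. First, expanding a square shows that the expected squared distance drops by at least a multiple of the squared residual. Second, an \emph{error bound} shows that the distance is at most a constant times the residual. The first part is a short calculation. The second is Hoffman's theorem \cite{H}, and it contains the difficulty.

The error bound is quoted in \cite{LL,ZLX}. In \cite{ZHN} it is proved for tensors along Hoffman's original lines, by reducing to the constraints active at a nearest point and studying one cone for each active set. Other proofs use multipliers or convex duality and also give formulas for the constant; see \cite{GHR,BT,PVZ}.

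\subsection{Contributions}

We prove \cite[Theorem~4.5]{ZHN} in full, including the error bound, from elementary linear algebra and the Bolzano--Weierstrass theorem. The simplification is in Lemma~\ref{lem:bound}, where a single explicit comparison point replaces both the reduction to active constraints and the analysis of the resulting cones. We are not aware of an earlier appearance of this argument.

The other ingredients are known. The statement of Lemma~\ref{lem:bound} is Hoffman's, and extracting a limit of normalized displacements is a standard device in the study of error bounds. Lemma~\ref{lem:step} is the calculation of \cite[Theorem~4.7]{LL}, in the block form used in \cite{ZLX,ZHN}. The norm estimate \eqref{eq:norm} comes from the usual Fourier diagonalization of the t-product \cite{KM}, as in \cite[Lemma~4.4]{ZHN}. We prove each of these facts.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the tensor notation. Section~\ref{sec:trkl} proves the convergence theorem for TRK-L, and Section~\ref{sec:compare} compares the proof with earlier ones. Sections~\ref{sec:bmrk} and~\ref{sec:trklb} treat B-MRK and TRK-LB. Section~\ref{sec:conclude} concludes.

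\section{Preliminaries}\label{sec:prelim}

Spaces of real matrices and tensors carry the entrywise inner product and its norm $\normF{\cdot}$. We write $\norm{\cdot}_2$ for the spectral norm, $(\cdot)_+$ for the entrywise positive part, and $d(x,\Omega)$ for the distance from $x$ to a nonempty closed set $\Omega$. In finite dimensions this distance is attained.

Index the frontal slices $A_a$ of $\A$ by $a\in\mathbb Z/n\mathbb Z$. The matrix $\bcirc(\A)$ has $A_{a-b}$ as its $(a,b)$ block, and $\unfold(\X)$ is the vertical stack of the frontal slices of $\X$. The t-product and the transpose are determined by
\[
\unfold(\A\ast\X)=\bcirc(\A)\unfold(\X),\qquad \bcirc(\A^T)=\bcirc(\A)^T.
\]
Thus $(\A\ast\X)_{i::}=\A_{i::}\ast\X$. Since $\unfold$ preserves inner products, the adjoint of $\X\mapsto\A_{i::}\ast\X$ is $\Z\mapsto\A_{i::}^T\ast\Z$.

Let $\omega=\exp(-2\pi\sqrt{-1}/n)$ and let $F_n=n^{-1/2}(\omega^{ja})_{j,a}$ be the unitary Fourier matrix. The Fourier slices of $\A$ are $F(\A)_j=\sum_a\omega^{ja}A_a$. The identity
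\[
\frac1n\sum_{a,b}\omega^{ja}A_{a-b}\,\omega^{-j'b}
=F(\A)_j\,\frac1n\sum_b\omega^{(j-j')b}=\delta_{jj'}F(\A)_j
\]
says that $(F_n\otimes I_m)\bcirc(\A)(F_n^*\otimes I_l)=\diag_j\bigl(F(\A)_j\bigr)$. When this is applied to a row slice $\A_{i::}$, each diagonal block is a single row. The rows of the block diagonal matrix are then orthogonal, so its spectral norm is the length of its longest row. Hence
\begin{equation}\label{eq:norm}
\beta_i:=\max_j\normF{F(\A_{i::})_j}^2=\norm{\bcirc(\A_{i::})}_2^2,
\qquad
\normF{\A_{i::}^T\ast\Z}^2\le\beta_i\normF{\Z}^2
\end{equation}
for all $\Z\in\R^{1\times p\times n}$.

The \emph{residual} $\Res(\X)$ of \eqref{eq:system}, written $c_T(\A\ast\X-\B)$ in \cite{ZHN}, has row slices
\[
\Res(\X)_{i::}=
\begin{cases}
(\A_{i::}\ast\X-\B_{i::})_+ & (i\in I_\le),\\
\A_{i::}\ast\X-\B_{i::} & (i\in I_=).
\end{cases}
\]
As the methods of \cite{ZHN} implicitly require, step sizes are positive and the row slices or row blocks of the coefficient array are nonzero. In a feasible system a zero slice or block has zero residual and is never sampled, so it can be deleted.

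\section{The TRK Method for Linear Constraints}\label{sec:trkl}

Algorithm~\ref{alg:trkl} is the method TRK-L of \cite{ZHN}, with its equality and inequality updates written as one formula.

\begin{algorithm}[ht]
\caption{TRK-L \cite{ZHN}}\label{alg:trkl}
\begin{algorithmic}[1]
\State \textbf{Input:} the system \eqref{eq:system}, any $\X^0\in\R^{l\times p\times n}$, and step sizes $0<t_i<2\normF{\A_{i::}}^2/\beta_i$
\For{$k=0,1,2,\dots$}
\State Independently draw an index $i$ with probability $p_i=\normF{\A_{i::}}^2/\normF{\A}^2$
\State $\X^{k+1}=\X^k-t_i\,\A_{i::}^T\ast\Res(\X^k)_{i::}\,/\normF{\A_{i::}}^2$
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis rests on two lemmas, neither of which involves tensors. The first is the error bound. The idea is that if $x$ violates the constraints very little compared with its distance to the feasible region, then some point near the midpoint of $x$ and its nearest feasible point is also feasible, which is impossible.

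\begin{lem}\label{lem:bound}
Let $f_s(x)=\ip{a_s}{x}-b_s$, $s=1,\dots,N$, be affine functions on a finite-dimensional Euclidean space, and suppose that $\Omega=\{x: f_s(x)\le0\text{ for all }s\}$ is nonempty. Then there is a constant $C$ such that
\[
d(x,\Omega)\le C\max_s f_s(x)\qquad\text{for all }x\notin\Omega.
\]
\end{lem}

\begin{proof}
Otherwise, for each integer $\nu\ge1$ there is $x_\nu\notin\Omega$ with $\max_s f_s(x_\nu)<d_\nu/\nu$, where $d_\nu=d(x_\nu,\Omega)>0$. Write $x_\nu=y_\nu+d_\nu u_\nu$ with $y_\nu\in\Omega$ and $\norm{u_\nu}=1$. Along a subsequence, $u_\nu$ converges to a unit vector $u$. Put
\[
z_\nu:=y_\nu+\tfrac12 d_\nu u=x_\nu-d_\nu\bigl(u_\nu-\tfrac12u\bigr).
\]
If $\ip{a_s}{u}\le0$, the first expression gives $f_s(z_\nu)\le f_s(y_\nu)\le0$. If $\ip{a_s}{u}>0$, the second gives
\[
\frac{f_s(z_\nu)}{d_\nu}<\frac1\nu-\ip{a_s}{u_\nu-\tfrac12u}\longrightarrow-\tfrac12\ip{a_s}{u}<0.
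\]
There are finitely many $s$, so $z_\nu\in\Omega$ for all large $\nu$ in the subsequence. But $\norm{x_\nu-z_\nu}/d_\nu=\norm{u_\nu-\tfrac12u}\to\tfrac12$, contradicting the definition of $d_\nu$.
\end{proof}

The second lemma measures the progress made in one step.

\begin{lem}\label{lem:step}
Let $M$ be a linear map between spaces of real arrays whose adjoint satisfies $\normF{M^*z}^2\le\beta\normF{z}^2$ for all $z$. Suppose that either $My=b$ and $r=Mx-b$, or $My\le b$ and $r=(Mx-b)_+$. Then for every $\eta>0$,
\[
\normF{x-\eta M^*r-y}^2\le\normF{x-y}^2-\eta(2-\eta\beta)\normF{r}^2.
\]
\end{lem}

\begin{proof}
In both cases $\ip{x-y}{M^*r}=\ip{Mx-My}{r}\ge\ip{Mx-b}{r}=\normF{r}^2$. Expand the square on the left and use $\normF{M^*r}^2\le\beta\normF{r}^2$.
\end{proof}

We can now prove \cite[Theorem~4.5]{ZHN}, together with the existence of its constant \cite[Theorem~4.3]{ZHN}.

\begin{thm}\label{thm:main}
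Let the feasible region $\Omega$ of \eqref{eq:system} be nonempty. There is a smallest constant $\gamma>0$ such that
\begin{equation}\label{eq:hoffman}
d(\X,\Omega)\le\gamma\normF{\Res(\X)}\qquad\text{for all }\X\in\R^{l\times p\times n}.
\end{equation}
For every $k\ge0$, the iterates of Algorithm~\ref{alg:trkl} satisfy
\begin{equation}\label{eq:rate}
\E\bigl[d(\X^{k+1},\Omega)^2\mid\X^k\bigr]\le\left(1-\frac{\rho}{\gamma^2\normF{\A}^2}\right)d(\X^k,\Omega)^2,
\end{equation}
where
\begin{equation}\label{eq:rho}
\rho:=\min_{1\le i\le m}2t_i\left(1-\frac{t_i\max_j\normF{F(\A_{i::})_j}^2}{2\normF{\A_{i::}}^2}\right)>0.
\end{equation}
\end{thm}

\begin{proof}
Write each scalar equation in \eqref{eq:system} as two opposite inequalities. Then $\Omega$ is defined by finitely many affine inequalities $f_s\le0$, each with $f_s(\X)\le\normF{\Res(\X)}$. Also $\Omega$ is not the whole space, because $\A\ne0$. By Lemma~\ref{lem:bound},
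\[
\gamma:=\sup_{\X\notin\Omega}\frac{d(\X,\Omega)}{\normF{\Res(\X)}}
\]
is finite and positive, and it is the smallest constant in \eqref{eq:hoffman}.

Fix $\X^k$ and a nearest point $\Y\in\Omega$, and put $\eta_i=t_i/\normF{\A_{i::}}^2$. If the index $i$ is drawn, then \eqref{eq:norm} and Lemma~\ref{lem:step}, with $M\X=\A_{i::}\ast\X$, give
\begin{equation}\label{eq:onestep}
d(\X^{k+1},\Omega)^2\le\normF{\X^{k+1}-\Y}^2\le d(\X^k,\Omega)^2-\eta_i(2-\eta_i\beta_i)\normF{\Res(\X^k)_{i::}}^2.
\end{equation}
Since $p_i\eta_i(2-\eta_i\beta_i)=t_i(2-\eta_i\beta_i)/\normF{\A}^2\ge\rho/\normF{\A}^2$, averaging over $i$ yields
\begin{equation}\label{eq:average}
\E\bigl[d(\X^{k+1},\Omega)^2\mid\X^k\bigr]\le d(\X^k,\Omega)^2-\frac{\rho}{\normF{\A}^2}\normF{\Res(\X^k)}^2.
\end{equation}
Now \eqref{eq:hoffman} gives \eqref{eq:rate}.
\end{proof}

\noindent\textbf{Implications for convergence.}
Let $q$ be the factor in \eqref{eq:rate}. Then $q<1$, and applying \eqref{eq:rate} at an infeasible starting point shows that $q\ge0$. Taking expectations repeatedly gives
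\[
\E\bigl[d(\X^k,\Omega)^2\bigr]\le q^k\,d(\X^0,\Omega)^2 .
\]

\section{A Comparison with Earlier Proofs}\label{sec:compare}

After vectorization, the calculation of Leventhal and Lewis reduces Theorem~\ref{thm:main} to Hoffman's theorem. Self-contained proofs therefore differ mainly in how they establish Lemma~\ref{lem:bound}. We describe the two closest routes. In both, $y$ is the point of $\Omega$ nearest to $x$, and $S$ is the set of constraints active at $y$.

The \emph{geometric proof} goes back to Hoffman \cite{H} and Agmon \cite{Ag}, and is carried out in \cite[Lemmas~4.1--4.2 and Theorem~4.3]{ZHN}. One first proves that $y$ remains the nearest point when the constraints outside $S$ are removed. One then considers the cone of vectors whose projection onto $\{v:\ip{a_s}{v}\le0\text{ for }s\in S\}$ is zero. The residual of the constraints in $S$ is bounded below on the unit vectors of this cone, by compactness. Finally one takes the worst constant over all $S$.

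The \emph{multiplier proof} uses Farkas' lemma to write $x-y=\sum_{s\in J}\lambda_sa_s$ with $J\subseteq S$ and $\lambda\ge0$. Carath\'eodory's theorem allows the vectors $a_s$, $s\in J$, to be chosen linearly independent, so that $\norm{\lambda}_1\le C_J\norm{x-y}$. One concludes from $\norm{x-y}^2=\sum_{s\in J}\lambda_sf_s(x)$ by taking the worst constant over all $J$. This is brief once those two theorems are granted, but a self-contained account must prove them as well.

The proof of Lemma~\ref{lem:bound} shares only the nearest point and the compactness of the sphere with these arguments. It never asks which constraints are active, and it needs no optimality condition for $y$ beyond the definition of distance. Each constraint is checked at $z_\nu$ separately, by one sign test. The proof is unchanged if the distance is measured in another norm or if the numbers $b_s$ vary with $\nu$, so it also gives Hoffman's constant uniformly over all feasible right-hand sides.

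Unlike the duality arguments of \cite{GHR,BT,PVZ}, our proof gives no formula for the constant. This does not weaken Theorem~\ref{thm:main}, which is stated, as in \cite{ZHN}, with the optimal constant $\gamma$.

\section{The Block MRK Method for Linear Constraints}\label{sec:bmrk}

Let $A\in\R^{m\times n}$ and $B\in\R^{m\times p}$. Consider the system for $X\in\R^{n\times p}$ in which row $i$ of $AX-B$ must be nonpositive for $i\in I_\le$ and zero for $i\in I_=$. Its residual $R(X)$ is obtained from $AX-B$ by taking positive parts in the rows indexed by $I_\le$. Partition the rows into blocks $\tau$, each contained in $I_\le$ or in $I_=$. The method B-MRK independently draws $\tau$ with probability $p_\tau=\normF{A_\tau}^2/\normF{A}^2$ and sets
\[
X^{k+1}=X^k-t_\tau A_\tau^TR(X^k)_\tau/\normF{A_\tau}^2,\qquad 0<t_\tau<2.
\]
The following is \cite[Theorem~3.2]{ZHN}.

\begin{thm}
Let the feasible region $\Omega$ of the matrix system be nonempty. There is a smallest $L>0$ with $d(X,\Omega)\le L\normF{R(X)}$ for all $X$, and for every $k\ge0$,
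\[
\E\bigl[d(X^{k+1},\Omega)^2\mid X^k\bigr]\le\left(1-\frac{\min_\tau 2t_\tau(1-t_\tau/2)}{L^2\normF{A}^2}\right)d(X^k,\Omega)^2.
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:bound} gives $L$, exactly as it gave $\gamma$. Apply Lemma~\ref{lem:step} with $MX=A_\tau X$, $\beta=\normF{A_\tau}^2$, $\eta=t_\tau/\normF{A_\tau}^2$ and $y$ a nearest point of $\Omega$ to $X^k$. This gives
\[
d(X^{k+1},\Omega)^2\le d(X^k,\Omega)^2-t_\tau(2-t_\tau)\normF{R(X^k)_\tau}^2/\normF{A_\tau}^2.
\]
Average with the weights $p_\tau$ and use the definition of $L$.
\end{proof}

\section{The TRK Method for Linear Equality and Bound Constraints}\label{sec:trklb}

For the system $\A\ast\X=\B$, $\X\le\tilde\B$, the method TRK-LB performs a step of Algorithm~\ref{alg:trkl} for the equations alone, obtaining a tensor $\Z^k$. It then sets $\X^{k+1}=\min\{\Z^k,\tilde\B\}$, entrywise.

\begin{thm}\label{thm:lb}
Let $\Omega=\{\X:\A\ast\X=\B,\ \X\le\tilde\B\}$ be nonempty. There is a smallest $\gamma>0$ such that
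\begin{equation}\label{eq:hoffmanLB}
d(\X,\Omega)^2\le\gamma^2\Bigl(\normF{\A\ast\X-\B}^2+\bigl\|(\X-\tilde\B)_+\bigr\|_F^2\Bigr)\qquad\text{for all }\X.
\end{equation}
With this $\gamma$ and with $\rho$ as in \eqref{eq:rho}, the iterates of TRK-LB satisfy \eqref{eq:rate} for every $k\ge1$, and also for $k=0$ if $\X^0\le\tilde\B$. For any $\X^0$ we have $d(\X^1,\Omega)\le d(\X^0,\Omega)$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:bound} again gives $\gamma$. Let $\Y\in\Omega$ be nearest to $\X^k$. Since $\Y\le\tilde\B$, taking the minimum with $\tilde\B$ moves no entry of $\Z^k$ away from the corresponding entry of $\Y$. Thus $\normF{\X^{k+1}-\Y}\le\normF{\Z^k-\Y}$, and Lemma~\ref{lem:step} gives \eqref{eq:onestep} and \eqref{eq:average} with $\Res(\X)=\A\ast\X-\B$. In particular, the distance never increases. If $\X^k\le\tilde\B$, which is automatic for $k\ge1$, the last term of \eqref{eq:hoffmanLB} vanishes at $\X^k$, and \eqref{eq:rate} follows.
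\end{proof}

The corresponding statement \cite[Theorem~6.1]{ZHN} has no proviso at $k=0$. Its proof, like ours, bounds the distance by the residual of the equations alone, and so uses $\X^k\le\tilde\B$. We do not claim the factor in \eqref{eq:rate} for the first step from a point that violates the bound.

\section{Conclusions}\label{sec:conclude}

The linear convergence of TRK-L, with the step sizes and rate of \cite{ZHN}, follows from one limit of unit vectors and one expanded square. Beyond linearity, the t-product enters only through the norm computation \eqref{eq:norm}. The same two lemmas therefore give the convergence of B-MRK and TRK-LB.

\end{document}
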